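# DUAL ASCENT WITH RANDOM HINGE MAPS AND CAUCHY KNOTS RECOVERS EVERY DENSITY OF FINITE RELATIVE ENTROPY IN $L^1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The density estimator of Tabak and Vanden-Eijnden moves the observations toward a Gaussian by gradient ascent of the log-likelihood, using hinge maps along random directions. We prove that it is consistent when the hinges are recentered and their knots are drawn from a Cauchy distribution. The result holds in every dimension, for every density of finite relative entropy with respect to the Gaussian. With infinitely many observations, the estimate converges in $L^1$ and the flow converges almost everywhere to a one-to-one normalizing map. With finite samples, the estimator is consistent in $L^1$ if its step and mollification parameters tend to zero and it is stopped by validation.

**Key words.** Density estimation, maximum likelihood, normalizing flows, Gaussianization.

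**AMS subject classifications.** 62G07, 35B40, 35Q62, 44A12.

## 1. Introduction and problem setting

A density fitted to data is used to score new observations, to classify them, and to detect anomalies. These tasks rely on the values of the density. A model that only produces plausible samples does not suffice for them.

Let $x^1,\dots,x^m$ be independent observations of a density $\rho$ on $\mathbb R^n$, and let $\mu$ be the standard Gaussian density. Tabak and Vanden-Eijnden [1] proposed to carry the observations along a flow $z=\phi_t(x)$ that increases the likelihood of the estimate

$$\tilde\rho_t(x)=J_{\phi_t}(x)\,\mu(\phi_t(x)),\tag{1.1}$$

where $J_{\phi_t}$ is the Jacobian. Their construction is one of the origins of normalizing flows. It rests on a duality: as the density $\rho_t=(\phi_t)_\#\rho$ of the particles approaches $\mu$, the estimate should approach $\rho$.

For flows restricted to a family of elementary maps, the reason given in [1] is that the ascent cannot stop while $\rho_t\ne\mu$. This identifies the stationary states and points to weak convergence of $\rho_t$. The duality requires more, since

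$$\|\tilde\rho_t-\rho\|_{L^1}=\|\rho_t-\mu\|_{L^1}.\tag{1.2}$$

For instance, rotate each circle $|x|=r$ of the plane by the angle $tr$. Any $\rho$ with the same radial law as $\mu$ is then carried weakly to $\mu$, while $\tilde\rho_t=\mu$ for all $t$. The question is whether the ascent removes the discrepancy between $\rho$ and $\mu$, or stirs it to scales that its maps cannot see.

The same difficulty appears in related methods. Weak convergence is known for iterative Gaussianization [2] and for the sliced Wasserstein flow toward a Gaussian [3], and rates are known for Gaussian inputs [4, 5]. See [6] for another flow built on projections. In the limit of many observations, the ascent is a Stein variational gradient flow [7] with a matrix-valued kernel, and such flows converge weakly under general conditions [8]. Strong convergence has been proved globally for kernels with a Coulomb singularity [9], which are too singular to be used on a sample when $n\ge2$. For smoother kernels, the closest result is that of Chizat, Colombo, Colombo and Fernández-Real [10], who obtain strong convergence with rates on the torus, for smooth data close to the target. Statistical guarantees such as [11, 12] concern maximizers of the likelihood and leave open whether an ascent finds them.

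We prove $L^1$ convergence on the whole space, assuming only that $D_{KL}(\rho,\mu)<\infty$. The density may be unbounded, discontinuous, and far from Gaussian, and it may vanish on open sets. We make two changes to the algorithm of [1]: the knots of the hinges are Cauchy rather than Gaussian, and a constant is subtracted from each hinge. The second change only reparametrizes the family of maps. We do not obtain a rate, nor convergence in relative entropy.

Section 2 defines the flow for infinitely many observations and states the main theorem. Section 3 derives bounds from the growth of the likelihood. Section 4 deals with the tails, which relax arbitrarily slowly and keep acting on the bulk. Because one-dimensional maps are gradients, their action is a time derivative up to an integrable error, and a change of coordinates removes it. Section 5 shows that, near almost every particle, small scales are then damped faster than they are produced. Section 6 concludes the proof, and Section 7 treats finite samples.

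## 2. The continuous case

Write $\langle s\rangle=\sqrt{1+|s|^2}$, let $B_r$ be the ball of radius $r$ about the origin, and let $d\theta$ be the uniform probability on the unit sphere. Set

$$\sigma=\frac{n+1}2,\qquad p(b)=\frac1{\pi\langle b\rangle^2},\qquad h_b(s)=|s-b|-\langle b\rangle .$$

Moving the coordinate $s=\theta\cdot z$ with speed $v(s)$ changes the log-likelihood at the rate

$$G_\theta[v]=\int (Sv)(\theta\cdot z)\,\rho_t(z)\,dz,\qquad Sv=v'-sv .$$

Ascent over displacements, dilations and hinges, averaged over knots and directions, gives

$$v_\theta(s)=G_\theta[1]+G_\theta[s]\,s+\int G_\theta[h_b]\,h_b(s)\,p(b)\,db,$$

$$\dot\phi_t=u_t\circ\phi_t,\qquad \phi_0=\mathrm{id},\qquad u_t(z)=\int\theta\,v_\theta(\theta\cdot z)\,d\theta.\tag{2.1}$$

**Theorem 2.1.** *Let $n\ge1$ and $D_{KL}(\rho,\mu)<\infty$. Then (2.1) defines a flow of $C^1$ diffeomorphisms for all $t\geq0$, and as $t\to\infty$:*

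*(a) $\|\tilde\rho_t-\rho\|_{L^1}\to0$.*

*(b) $\tilde\rho_t(x)\to\rho(x)$ at $\rho$-almost every continuity point of $\rho$.*

*(c) $\phi_t(x)$ has a limit $y(x)$ for $\rho$-almost every $x$. The map $y$ is one-to-one on a set of full $\rho$-measure, and $y_\#\rho=\mu$.*

We begin with existence. We have $u_t(z)=\int U(z,z')\rho_t(z')\,dz'$, where

$$U(z,z')=\int\theta\,[(\partial_{s'}-s')k](\theta\cdot z,\theta\cdot z')\,d\theta,\qquad k(s,s')=1+ss'+\int h_b(s)h_b(s')p(b)\,db .$$

Since $|h_b|\le1+|s|$, $|h_b'|\le1$ and $h_b''=2\delta_b$,

$$\frac{|U|}{\langle z\rangle}+|\nabla_zU|+|\nabla_z^2U|\le C\langle z'\rangle^2,\qquad \frac{|\nabla_{z'}U|}{\langle z\rangle}+|\nabla_z\nabla_{z'}U|\le C\langle z'\rangle.\tag{2.2}$$

Finite relative entropy bounds the second moment. Hence (2.1) is a locally Lipschitz equation for continuous maps, in the norm $\sup|\phi(x)|/\langle x\rangle$, and it has a unique local solution. Put

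$$D_\theta=G_\theta[1]^2+G_\theta[s]^2+\int G_\theta[h_b]^2p(b)\,db,\qquad D=\int D_\theta\,d\theta .$$

Then $|u_t(z)|\le C\sqrt D\langle z\rangle$ and $|\nabla u_t|\le C\sqrt D$. The time derivative of $\log\tilde\rho_t(x)$ is $(\nabla\cdot u_t-z\cdot u_t)(\phi_t(x))$, whose mean under $\rho$ is $D$. Therefore

$$D_{KL}(\rho_T,\mu)=D_{KL}(\rho,\tilde\rho_T)=D_{KL}(\rho,\mu)-\int_0^TD\,dt .$$

So the second moment of $\rho_t$ stays bounded, the solution is global, and

$$D\in L^1(0,\infty)\cap L^\infty(0,\infty).\tag{2.3}$$

## 3. One-dimensional maps and what they control

Let $f=\rho_t-\mu$, and let $f_\theta$ be its marginal along $\theta$. Since $Sv$ has Gaussian mean zero, $G_\theta[v]=\int Sv\,f_\theta$. We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $\|\cdot\|_s$ for that of $H^s(\mathbb R^n)$.

### 3.1. Marginal densities

**Lemma 3.1.** *If $g'$ is bounded and $g''\in L^2$, then*

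$$\Big|\int\big(g(s)-g'(0)s\big)f_\theta\Big|\le C\sqrt{D_\theta}\,\|g''\|.\tag{3.1}$$

*Moreover,*

$$\Big|\int gf_\theta\Big|\le C_r\sqrt{D_\theta}\,\|g'\|\quad\text{for }g\in C_c^\infty(-r,r),\qquad \Big|\int s|s|f_\theta\Big|\le C\sqrt{D_\theta}.\tag{3.2}$$

*Proof.* If $\langle s\rangle v''\in L^2$, then $v-\frac12\int h_bv''(b)\,db$ is affine. By the Cauchy–Schwarz inequality,

$$|G_\theta[v]-v(0)G_\theta[1]|\le C\sqrt{D_\theta}\,\big(|v'(0)|+\|\langle s\rangle v''\|\big).\tag{3.3}$$

By truncation and mollification, it suffices to prove (3.1) for $g\in C_c^\infty$. Let $v$ be the bounded solution of Stein's equation [13], $Sv=g-\bar g$, where the bar denotes the Gaussian mean. For large $|s|$ it is $\pm\bar g$ times the Mills ratio, so $v^{(l)}=O(|\bar g||s|^{-l-1})$. Differentiation gives

$$v''-sv'-v=g',\qquad v'''-sv''-2v'=g''.$$

Multiplying the second equation by $v'$, and then by $sv''$, we obtain

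$$\|v''\|^2+\tfrac32\|v'\|^2=-\int g''v',\qquad \int(\tfrac12+s^2)(v'')^2=-\int sv''(g''+2v').$$

Thus $|v'(0)|+\|v'\|+\|\langle s\rangle v''\|\le C\|g''\|$. The Gaussian mean of the first equation gives $\bar v=-\overline{g'}$, whence $|v(0)+g'(0)|\le C\|g''\|$. Since $G_\theta[1]=-\int sf_\theta$, (3.3) yields (3.1).

If $g$ is supported in $(-r,r)$, then $v$ and $v'$ are bounded there by $C_r\|g'\|$, and $v''=g'+v+sv'$. Outside that interval we use the Mills ratio. Then (3.3) gives the first bound in (3.2). For the second, take a smooth $v$ equal to $|s|$ for $|s|\ge1$, and apply (3.3) to $v$ and (3.1) to $Sv+s|s|$. ∎

### 3.2. The joint density

**Lemma 3.2.** *For $\chi\in C_c^\infty(\mathbb R^n)$,*

$$\|\chi f\|_{-\sigma}+\|\chi u\|_{\sigma+1}\le C_\chi\sqrt D.\tag{3.4}$$

*For smooth $\psi$,*

$$\Big|\int\psi f\Big|\le C\sqrt D\quad\text{if }|\nabla^l\psi|\le\langle x\rangle^{1-l}\text{ for }0\le l\le n+2,\tag{3.5}$$

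$$\Big|\int u\cdot\nabla\psi\,f\Big|\le CD\quad\text{if }|\nabla^l\psi|\le\langle x\rangle^{-l}\text{ for }1\le l\le n+2.\tag{3.6}$$

*Proof.* Let $\psi\in C_c^\infty$. Fourier inversion in polar coordinates gives $\psi(x)=\int g_\theta(\theta\cdot x)\,d\theta$, with $\hat g_\theta(\tau)=c_n|\tau|^{n-1}\hat\psi(\tau\theta)$. By Plancherel's identity,

$$\int\|g_\theta'\|^2d\theta=c\|\psi\|^2_{\dot H^\sigma},\qquad\int\|g_\theta''\|^2d\theta=c\|\psi\|^2_{\dot H^{\sigma+1}}.$$

Since $\int\theta g_\theta'(0)\,d\theta=\nabla\psi(0)$ and $|\int xf|\le C\sqrt D$, (3.1) gives

$$\Big|\int\psi f\Big|\le C\sqrt D\,\big(\|\psi\|_{\dot H^{\sigma+1}}+|\nabla\psi(0)|\big).\tag{3.7}$$

This extends to compactly supported $\psi\in H^{\sigma+1}$.

Suppose that $\psi$ is supported in $B_r$. Then $g_\theta=c|\partial_s|^{n-1}\psi_\theta$, where $\psi_\theta$ is the marginal of $\psi$. Hence $|g_\theta^{(l)}(s)|\le C\|\psi\|_{L^1}|s|^{-n-l}$ for $|s|\ge2r$. Split $g_\theta$ by a cutoff equal to one on $[-2r,2r]$, and use (3.2) on the inner part and (3.1) on the outer part. This proves the bound on $f$ in (3.4).

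Next, $\nabla^2u=\int\theta^{\otimes3}v_\theta''(\theta\cdot x)\,d\theta$, with $v_\theta''(b)=2p(b)G_\theta[h_b]$ and so $\|v_\theta''\|^2\le CD_\theta$. For $\psi$ supported in a fixed ball, the Radon transform satisfies $\int\|\psi_\theta\|^2d\theta\le C\|\psi\|^2_{-(n-1)/2}$ [14, Theorem II.5.1]. By duality and scaling,

$$\|\chi\,u(r\,\cdot)\|_{\sigma+1}\le C_\chi r^{3/2}\sqrt D\qquad(r\ge1),$$

which completes (3.4).

Finally, decompose $\psi$ and $u\cdot\nabla\psi$ smoothly over a ball and the shells $|x|\sim r=2^i$, and apply (3.7) to each piece. Dilation by $r$ multiplies the $\dot H^{\sigma+1}$ norm by $r^{-3/2}$. So a shell contributes at most $Cr^{-1/2}\sqrt D$ to (3.5) and $Cr^{-1}D$ to (3.6). Both series converge. ∎

### 3.3. The velocity as an operator

We use the standard calculus of pseudodifferential operators of type $(1,0)$ [15, §18.1]: Sobolev bounds, pseudolocality, the gain of one order in commutators, elliptic regularity, Gårding's inequality, and invariance under diffeomorphisms.

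Let $K$ be the symmetric operator with matrix kernel $\int\theta\theta^Tk(\theta\cdot x,\theta\cdot x')\,d\theta$. For compactly supported $h$, define

$$\mathcal Kh=-K(\nabla h+xh)=\int U(\cdot,x')h(x')\,dx'.$$

Like $u$, the field $\mathcal Kh$ is a gradient.

**Lemma 3.3.** *The operator $\mathcal K$ is pseudodifferential of order $-2\sigma-1$, with principal symbol $-ic\,p(x\cdot\xi/|\xi|)\,\xi|\xi|^{-2\sigma-2}$, where $c>0$. If $\chi\in C_c^\infty$ equals one on $B_r$, then*

$$\|u-\mathcal K(\chi f)\|_{C^l(B_{r'})}\le C\sqrt D\qquad\text{for all }l\text{ and }r'<r.\tag{3.8}$$

*Proof.* The product $|s-b||s'-b|$ differs from $(s-b)(s'-b)$ only when $b$ lies between $s$ and $s'$. So, up to a smooth function,

$$k(s,s')=|s-s'|^3a(s,s'),\qquad a(s,s')=2\int_0^1\tau(1-\tau)\,p\big(s+\tau(s'-s)\big)\,d\tau .$$

Away from the origin, the Fourier transform of $|s|^3$ is $12\tau^{-4}$. Setting $\xi=\tau\theta$ shows that, modulo a smooth kernel, $K$ has the amplitude $c\,\theta\theta^Ta(\theta\cdot x,\theta\cdot x')|\xi|^{-n-3}$ for large $|\xi|$, where $\theta=\xi/|\xi|$. Since $a(s,s)=p(s)/3$, the first claim follows.

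By (3.4), the field $u-\mathcal K(\chi f)=\int U(\cdot,x')(1-\chi)f\,dx'$ is $O(\sqrt D)$ in $H^{\sigma+1}_{\rm loc}$. It remains to bound its derivatives of order two and higher. We have

$$\nabla_x^2U=2\int\theta^{\otimes3}p(\theta\cdot x)\Big[\operatorname{sgn}\big(\theta\cdot(x'-x)\big)-\theta\cdot x'\big(|\theta\cdot(x'-x)|-\langle\theta\cdot x\rangle\big)\Big]d\theta .$$

Write this as $N_1-N_2$, with $N_2=2\int\theta^{\otimes3}p(\theta\cdot x)(\theta\cdot x')|\theta\cdot x'|\,d\theta$.

Integrals of $|\theta\cdot w|$ or $\operatorname{sgn}(\theta\cdot w)$ against smooth functions of $(\theta,x)$ are homogeneous in $w$ and smooth for $w\ne0$. Hence, for $x\in B_{r'}$, every $x$-derivative of $(1-\chi(x'))N_1$ satisfies the hypothesis of (3.5) in $x'$, up to a constant. Every $x$-derivative of $\int N_2f$ is $O(\sqrt D)$ by (3.2). The same holds for $\int\chi N_2f$ by (3.4), because a function homogeneous of degree two and smooth away from the origin is in $H^\sigma_{\rm loc}$. ∎

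## 4. The influence of the tails

By (3.8), distant particles exert a smooth strain of size $\sqrt D$ on the bulk. Since (2.3) does not make $\sqrt D$ integrable, this strain could stir the bulk forever. We show that it does not.

Below, $q$ is a large exponent depending only on $n$. We write $L^a_tC^\infty(B)$ for functions in $L^a\big((0,\infty);C^l(B')\big)$ for every $l$ and every compact $B'\subset B$.

### 4.1. The velocity is nearly a time derivative

**Lemma 4.1.** *There is a curl-free distributional field $Z_t$ with $-\nabla\cdot(\mu Z)=f$ such that, for $\chi\in C_c^\infty$,*

$$\|\chi Z\|_{-q}\le C_\chi\sqrt D,\qquad\|\chi(u-\partial_tZ)\|_{-q}\le C_\chi D .$$

The field $Z$ is the linearized optimal displacement from $\mu$ to $\rho_t$, as in Otto's calculus [16].

*Proof.* Given a smooth field $\Xi$ supported in $B_r$, let $h=\mu^{-1}\nabla\cdot\Xi$. Let $\psi=-\int_0^\infty O_\tau h\,d\tau$, where $O_\tau$ is the Ornstein–Uhlenbeck semigroup. Then $\nabla\cdot(\mu\nabla\psi)=\nabla\cdot\Xi$. Since $h$ has compact support, Mehler's formula gives, for $l\ge1$,

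$$|\nabla^l\psi(x)|\le C\|h\|_{C^l}\int_0^\infty e^{-l\tau}\langle e^{-\tau}x\rangle^{-l-1}d\tau\le C\|\Xi\|_{C^{l+1}}\langle x\rangle^{-l}.$$

Define $\langle Z,\Xi\rangle=\int\psi f$. This vanishes when $\nabla\cdot\Xi=0$, so $Z$ is curl-free. Taking $\Xi=\mu\nabla\psi$ with $\psi\in C_c^\infty$ gives $-\nabla\cdot(\mu Z)=f$. The first bound is (3.5).

Because $u$ is a gradient, $\int u\cdot\nabla\psi\,\mu=\int u\cdot\Xi$. Therefore

$$\frac d{dt}\langle Z,\Xi\rangle=\int u\cdot\nabla\psi\,\rho_t=\int u\cdot\Xi+\int u\cdot\nabla\psi\,f,$$

and the second bound is (3.6). ∎

### 4.2. Separating a smooth displacement

Fix an integer $R\ge2$; constants may now depend on $R$. Let $\chi_i$ be a smooth cutoff, equal to one on $B_{iR}$ and compactly supported in $B_{(i+1)R}$. Put $B=B_{6R}$ and $\chi=\chi_6$.

**Lemma 4.2.** *On $B$ one can write*

$$f=-\nabla\cdot(\mu X)+f^*,\qquad u=\partial_tX+\mathcal Kf^*+e^*,$$

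*where $X,\partial_tX\in L^2_tC^\infty(B)$, $e^*\in L^1_tC^\infty(B)$, and $f^*\in L^2_tH^{-\sigma}\cap L^1_tH^{-q}$ is supported in $B_{7R}$.*

*Proof.* Let $g=f/\sqrt\mu$, and define $Ah=\mu^{-1/2}\nabla\cdot\big(\mu\,\mathcal K(\sqrt\mu\,h)\big)$. Then $A=T^*KT$ with $Th=\mu\nabla(h/\sqrt\mu)$, so $A$ is symmetric. It is elliptic of order $-2\sigma$, with positive principal symbol. Set

$$\tilde A=\chi A\chi+(1-\chi)(1-\Delta)^{-\sigma}(1-\chi)+C_0e^{\Delta}.$$

For large $C_0$, Gårding's inequality gives $\langle\tilde Ah,h\rangle\ge c\|h\|_{-\sigma}^2$. By elliptic regularity and duality, $\tilde A:H^s\to H^{s+2\sigma}$ is an isomorphism for every $s$. Thus $\|h\|_{-2l\sigma}$ is comparable to $\|\tilde A^lh\|_0$, and the spectral theorem gives

$$\|e^{-t\tilde A}h\|_{-6\sigma}\le C\langle t\rangle^{-2}\|h\|_{-2\sigma}.\tag{4.1}$$

*The integrable part.* Let $g^*$ solve

$$\partial_tg^*+\tilde Ag^*=-\chi\mu^{-1/2}\nabla\cdot(fu),\qquad g^*(0)=\chi g(0).\tag{4.2}$$

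Since $H^\sigma$ is an algebra, (3.4) shows that the right side is $O(D)$ in $H^{-\sigma-1}\subset H^{-2\sigma}$. By (2.3), (4.1) and Duhamel's formula, $g^*$ and $\partial_tg^*$ are integrable and bounded in time, with values in $H^{-q}$. Put $f^*=\sqrt\mu\,\chi^2g^*$.

*The smooth part.* We have $\partial_tf=-\nabla\cdot(\mu u)-\nabla\cdot(fu)$. So $g^\circ=\chi g-g^*$ vanishes at $t=0$ and satisfies

$$\partial_tg^\circ+\tilde Ag^\circ=Y,\qquad Y=\tilde A(\chi g)-\chi\mu^{-1/2}\nabla\cdot(\mu u).$$

By (3.4), $Y\in L^2_tH^\sigma$. The $L^2$ energy estimate gives $g^\circ\in L^2_tH^{-\sigma}$, and hence $f^*\in L^2_tH^{-\sigma}$. On $B$,

$$Y=C_0e^\Delta(\chi g)-\mu^{-1/2}\nabla\cdot\big(\mu(u-\mathcal K(\chi^2f))\big),$$

so $Y\in L^2_tC^\infty(B)$ by (3.8).

Suppose that $g^\circ\in L^2_tH^{s-1-\sigma}_{\rm loc}(B)$, and let $\eta\in C_c^\infty(B)$. Then

$$(\partial_t+\tilde A)(\eta g^\circ)=\eta Y+[\tilde A,\eta]g^\circ=:Y'\in L^2_tH^{s+\sigma}.$$

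Since $\tilde A$ is bounded on $H^s$, the function $\eta g^\circ$ takes values in $H^s$. Gårding's inequality gives

$$\frac d{dt}\|\eta g^\circ\|_s^2+c\|\eta g^\circ\|_{s-\sigma}^2\le C\|Y'\|_{s+\sigma}^2+C\|\eta g^\circ\|_{s-1-\sigma}^2 .$$

By induction on $s$, we get $g^\circ\in L^2_tC^\infty(B)$. The equation gives the same for $\partial_tg^\circ$.

*The displacement.* Extend $-\nabla\cdot(\mu\nabla)$ from $B$ to a positive elliptic operator $\mathcal L$ that equals $1-\Delta$ far away. Put $X=Z-\nabla\mathcal L^{-1}f^*$. This field is curl-free, and on $B$,

$$-\nabla\cdot(\mu X)=f-f^*=\sqrt\mu\,g^\circ .$$

Also $X,\partial_tX\in L^2_tH^{-q}_{\rm loc}$, by Lemma 4.1 and (2.3). Interior elliptic estimates give $X,\partial_tX\in L^2_tC^\infty(B)$.

Finally, $e^*=u-\partial_tX-\mathcal Kf^*$ is curl-free. It belongs to $L^1_tH^{-q}_{\rm loc}$, because $u-\partial_tZ$, $f^*$ and $\partial_tf^*$ do. By (4.2), on $B$,

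$$\nabla\cdot(\mu e^*)=-\nabla\cdot(fu)-\partial_tf^*-\sqrt\mu\,A(\chi^2g^*)=C_0\sqrt\mu\,e^\Delta g^* .$$

The same elliptic estimates give $e^*\in L^1_tC^\infty(B)$. ∎

### 4.3. A change of coordinates

As in the method of averaging, we remove $\partial_tX$ by the near-identity map $\Theta_t=\mathrm{id}-\chi_5X_t$. By Lemma 4.2, $\Theta_t\to\mathrm{id}$ in every $C^l$, so $\Theta_t$ is a diffeomorphism for $t$ beyond some $t_0$. From now on $t\ge t_0$, with $t_0$ large.

Let $\hat\phi_t=\Theta_t\circ\phi_t$, with velocity $\hat u$ and particle density $\hat\rho$. Define

$$F=\chi_3(\hat\rho-\mu),\qquad w=\chi_2\hat u .$$

**Lemma 4.3.** *We have $F\in L^2_tH^{-\sigma}$, $w\in L^2_tH^{\sigma+1}$, and*

$$\partial_tF+\nabla\cdot\big((\mu+F)w\big)=\mathcal E,\qquad w=\mathcal K_tF+e,\tag{4.3}$$

*where $\mathcal E$ vanishes on $B_{2R}$, and*

$$\ell(t):=\|F\|_{-q}+\|\mathcal E\|_{-q}+\|e\|_{C^2}\quad\text{is integrable.}$$

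*The $\mathcal K_t$ form a bounded family of operators of order $-2\sigma-1$. The symbol of $P=\nabla\cdot\mu\mathcal K_t$ has real part at least $c|\xi|^{-2\sigma}$ for $x\in B_R$ and large $|\xi|$, uniformly in $t$.*

*Proof.* The $L^2_t$ bounds follow from (3.4), Lemma 4.2 and the identity $\hat u\circ\Theta=\nabla\Theta\,u+\partial_t\Theta$. On $B_{5R}$,

$$\hat u\circ\Theta=\nabla\Theta\,(\mathcal Kf^*+e^*)-\nabla X\,\partial_tX,$$

$$\rho_t-\Theta^{-1}_\#\mu=f^*+\big[\mu-\nabla\cdot(\mu X)-\mu(x-X)\det(I-\nabla X)\big].$$

The bracket and $\nabla X\,\partial_tX$ are at least quadratic in $X$ and its derivatives. So they belong to $L^1_tC^\infty$. It follows that $F$ and $\chi_3\hat u$ are in $L^1_tH^{-q}$.

Define

$$\mathcal K_th=\chi_2\,\big(\nabla\Theta\;\mathcal K\,\Theta^{-1}_\#(\chi_4h)\big)\circ\Theta^{-1}.$$

The difference $f^*-\Theta^{-1}_\#F$ is the sum of a term in $L^1_tC^\infty$ and of $(1-\chi_3\circ\Theta)f^*$. The latter vanishes on a fixed neighborhood of $\Theta^{-1}(\operatorname{supp}\chi_2)$. By pseudolocality, $e=w-\mathcal K_tF$ belongs to $L^1_tC^2$. On $B_{2R}$ the principal symbol of $\mathcal K_t$ tends to that of $\mathcal K$, which gives the lower bound on $P$.

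Define $\mathcal E$ by (4.3). It vanishes on $B_{2R}$ by the continuity equation. It is a sum of derivatives of $\mu\hat u$ and $(\hat\rho-\mu)\hat u$, with cutoffs. The first is locally in $L^1_tH^{-q}$, and the second is a product of two $L^2_t$ factors. Increasing $q$ by one completes the proof. ∎

## 5. Evolution of the small scales

We now follow one particle and measure $F$ around it, one scale at a time. The products are split as in Bony's paradifferential calculus [17]. Controlling individual trajectories through space-time integrals goes back to Crippa and De Lellis [18], and a local smallness argument along trajectories was used by Vasseur [19].

### 5.1. Local amplitudes

Let $\Delta_k$, $k\ge0$, be the Littlewood–Paley blocks, with frequencies $2^{k-1}\le|\xi|\le2^{k+1}$ for $k\ge1$. Put $F_k=\Delta_kF$ and $w_k=\Delta_kw$. For $z\in B_R$, introduce the weights

$$d_k(x)=\langle2^k(x-z)\rangle,\qquad\omega_k(x)=\langle\kappa2^k(x-z)\rangle^{-N},$$

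where $N=2q+3n+3$ and $\kappa\in(0,1)$ will be chosen small. Write $|h|_k=2^{kn/2}\|\omega_kh\|_0$.

The *amplitude* of $F$ near $z$, down to the scale $2^{-j}$, is

$$M_j=\sum_kc_{jk}a_k,\qquad a_k=|F_k|_k,\qquad c_{jk}=2^{-2\sigma(k-j)_+}.$$

It is nondecreasing in $j$, and we set $M_{-1}=0$. The series converges uniformly, since $\|F\|_{L^1}\le2$ gives $a_k\le C2^{kn}$. The *strain* down to the same scale is

$$\Omega_j=\sum_{k\le j}V_k,\qquad V_k=\max_{l\le2}\ \sup_{|x-z|\le2^{-k}}2^{(1-l)k}|\nabla^lw_k(x)|.$$

With $E_k=2^{-2\sigma k}F_k^2+2^{2(\sigma+1)k}|w_k|^2$, the *local dissipation* is

$$\Gamma=\sum_jg_j^2\,\mathbf 1\{M_{j-1}\le1\},\qquad g_j^2=\sum_{k\ge j}2^{-(k-j)/2}\,2^{jn}\int E_k\,d_j^{-2n}dx .$$

We also write $\tilde a_k=\sum_{|i-k|\le4}a_i$ and $\tilde g_k=\sum_{i\le k}2^{i-k}g_i$.

A function with frequencies below $2^{k+1}$ is reproduced by convolution with a Schwartz kernel of width $2^{-k}$. The Cauchy–Schwarz inequality therefore gives, for $k\ge j$ and $l\le2$,

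$$2^{-\sigma k}|\nabla^lF_k|+2^{(\sigma+1)k}|\nabla^lw_k|\le C\,2^{lk}\,2^{(\sigma-1/4)(k-j)}g_j\,d_j^{\,n}.\tag{5.1}$$

We also have $a_k\le C2^{\sigma k}g_k$, $V_k\le C2^{-\sigma k}g_k$ and $g_k\le2^{(\sigma-1/4)(k-j)}g_j$. Summing geometric series, we find that if $M_{j-1}\le1$, then

$$M_j\le C2^{\sigma j}\sqrt\Gamma,\qquad\sum_{k\ge j}V_k\le C2^{-\sigma j}\sqrt\Gamma,\qquad\sum_kc_{jk}\tilde g_k^2\le C\Gamma.\tag{5.2}$$

Using the first bound at the largest $i\le j$ with $M_{i-1}\le1$, we get in all cases

$$\min(M_j,1)\le C2^{\sigma j}\sqrt\Gamma.\tag{5.3}$$

For a fixed $\eta\in C_c^\infty$,

$$\Big|2^{jn}\int\eta\big(2^j(x-z)\big)F(x)\,dx\Big|\le C_\eta M_j.\tag{5.4}$$

Indeed, for $k\le j$ we have $|F_k|\le Ca_k$ on the support of the test function. For $k>j$, the part of the test function at frequency $2^k$ decays faster than any power of $2^{k-j}d_j$. Taking $\eta\ge0$ equal to one on $B_1$ and supported in $B_2$ shows that

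$$M_j(z)\le1\quad\Longrightarrow\quad\int_{|x-z|\le2^{-j}}\hat\rho\le C2^{-jn}.\tag{5.5}$$

**Lemma 5.1.** *For $\rho$-almost every $x$, the integral of $\Gamma(t,\hat\phi_t(x))$ over the times when $\hat\phi_t(x)\in B_R$ is finite.*

*Proof.* Tile space by cubes of diameter $2^{-j}$. On each cube, $g_j$ varies by a bounded factor. By (5.5), a cube containing a point of $B_R$ with $M_{j-1}\le1$ has $\hat\rho$-mass at most $C2^{-jn}$. Hence

$$\int_{B_R}\Gamma\hat\rho\le C\sum_j\int g_j^2\,dz\le C\big(\|F\|_{-\sigma}^2+\|w\|_{\sigma+1}^2\big).$$

The right side is integrable in time, and Fubini's theorem applies. ∎

### 5.2. Damping

**Proposition 5.2.** *There are $\varepsilon_*\in(0,1)$ and $c,C>0$, independent of $j$, with the following property. If $\dot z=w(z)$, $z\in B_R$ and $M_j\le\varepsilon_*$ on $[t_1,t_2]$, then*

$$M_j(t_2)+c\int_{t_1}^{t_2}\Omega_j\,dt\le M_j(t_1)+C\int_{t_1}^{t_2}(\Gamma+\ell)\,dt.\tag{5.6}$$

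*Proof.* We first show that

$$\dot a_k\le-c\,2^{-2\sigma k}a_k+C\big(2^{-k/2}2^{-2\sigma k}\tilde a_k+\Omega_k\tilde a_k+\tilde g_k^2+2^{-k}\ell\big).\tag{5.7}$$

Since the weight moves with $z$, (4.3) gives

$$a_k\dot a_k=2^{kn}\int\omega_k^2F_k\,\Delta_k\Big[\mathcal E-\nabla\cdot(\mu e)-PF-\nabla\cdot\big((w-w(z))F\big)\Big]dx .$$

*The sources.* Clearly $|\Delta_k\nabla\cdot(\mu e)|_k\le C2^{-k}\ell$. The same bound holds for $\Delta_k\mathcal E$. Indeed, within distance one of $z$ it decays faster than any power of $2^k$, because $\mathcal E$ vanishes on $B_{2R}$. Elsewhere $\omega_k\le C2^{-kN}$.

*The linear term.* For $|i-k|>4$, the operator $\Delta_kP\Delta_i$ has $L^2$ norm $O(2^{-L\max(i,k)})$ for every $L$. These blocks contribute $C2^{-k}\ell$.

Let $P_z$ be the Fourier multiplier obtained by freezing the symbol of $P$ at $z$. For $|i-k|\le4$,

$$|(P-P_z)F_i|(x)\le C_L2^{-2\sigma k}\min(1,|x-z|)\;2^{kn}\!\int\langle2^k(x-x')\rangle^{-L}|F_i(x')|\,dx' .$$

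In the norm $|\cdot|_k$, the region $|x-z|\le2^{-k/2}$ contributes $C2^{-k/2}2^{-2\sigma k}\tilde a_k$. Outside it, $\omega_k\le C2^{-kN/2}$, and the contribution is $C2^{-k}\ell$.

There remains $P_zF_k$. For large $k$, it equals $2^{-2\sigma k}(cF_k+Q*F_k)$, where $\operatorname{Re}\hat Q\ge0$ and $Q$ is a Schwartz kernel of width $2^{-k}$, with uniform bounds. Since

$$|\omega_k(x)/\omega_k(x')-1|\le C\kappa\,\langle2^k(x-x')\rangle^{N+1},$$

conjugating this convolution by $\omega_k$ changes it by $O(\kappa)$ in operator norm. We fix $\kappa$ so small that

$$2^{kn}\int\omega_k^2F_k\,P_zF_k\ge\tfrac c2\,2^{-2\sigma k}a_k^2 .$$

For the finitely many remaining $k$, both $a_k$ and $|P_zF_k|_k$ are at most $C\ell$.

The same block estimates, applied to $w=\mathcal K_tF+e$, give

$$V_k\le C\big(2^{-2\sigma k}\tilde a_k+2^{-k}\ell\big).\tag{5.8}$$

*Transport by high frequencies.* Let $w^+=\sum_{i\ge k-4}w_i$. By (5.1),

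$$|w^+(z)\cdot\nabla F_k|\le C\tilde g_k^2d_k^{\,n}.$$

Now consider $\Delta_k\nabla\cdot(w_iF)$. If $|i-k|\le4$, only the blocks $F_{i'}$ with $i'\le k+6$ contribute. Since $\sigma\ge1$, (5.1) bounds this term by $C\tilde g_k^2d_k^{2n}$. If $i>k+4$, only the blocks with $|i'-i|\le2$ contribute, and $|w_iF_{i'}|\le C2^{-i}(E_i+E_{i'})$. The sum of these terms is at most

$$Cd_k^{2n}\sum_{i\ge k}2^{k-i}\,2^{kn}\int E_i\,d_k^{-2n}\le Cg_k^2d_k^{2n}.$$

So $w^+$ contributes $C\tilde g_k^2$ to (5.7).

*Transport by low frequencies.* Let $v=\sum_{i<k-4}(w_i-w_i(z))$. Where $|x-z|\le2^{-i}$, we have $|\nabla w_i|\le V_i$. Elsewhere, (5.1) gives $|\nabla w_i|\le C2^{-\sigma i}g_i(2^i|x-z|)^{n+2}$. Thus

$$|\nabla v|\le\Omega_k+C2^{-\sigma k}\tilde g_k\,d_k^{\,n+2}.\tag{5.9}$$

If $\varphi_k$ is the kernel of $\Delta_k$, then

$$\Delta_k\nabla\cdot(vF)=v\cdot\nabla F_k+\sum_{|i-k|\le4}\int\nabla\varphi_k(x-x')\cdot\big(v(x')-v(x)\big)F_i(x')\,dx' .$$

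In the first term we integrate by parts, using $v(z)=0$ and $|x-z||\nabla\omega_k|\le N\omega_k$. Both terms are then estimated through (5.9). Its first part contributes $C\Omega_k\tilde a_k$. Its second part contributes $C\tilde g_k^2$, because $|F_i|\le C2^{\sigma k}\tilde g_kd_k^{\,n}$ for $|i-k|\le4$, and $|d_k^{2n+2}|_k\le C$. This proves (5.7).

*Summation.* Multiply (5.7) by $c_{jk}$, integrate in time and sum over $k$. Let $W_j=\sum_kc_{jk}2^{-2\sigma k}a_k$. By (5.8), $\Omega_j\le C(W_j+\ell)$.

The terms with the factor $2^{-k/2}$ sum to at most $\frac c2W_j+C\ell$, since $a_k\le C_k\ell$ for each fixed $k$. By (5.2),

$$\sum_kc_{jk}\Omega_k\tilde a_k\le C\big(\Omega_j+2^{-\sigma j}\sqrt\Gamma\big)M_j\le C(W_j+\ell)M_j+C\Gamma .$$

Hence

$$M_j(t_2)-M_j(t_1)\le\int_{t_1}^{t_2}\Big[-\tfrac c2W_j+CM_jW_j+C(\Gamma+\ell)\Big]dt .$$

Choosing $\varepsilon_*\le c/(4C)$ gives (5.6). ∎

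## 6. Convergence of the map and of the estimate

We now prove Theorem 2.1. Call $x$ *regular* if $\rho(x)>0$, if $\liminf_t|\phi_t(x)|<\infty$, and if the conclusion of Lemma 5.1 holds for every integer $R\ge2$. By the bound on second moments and Fatou's lemma, $\rho$-almost every point is regular.

Fix a regular $x$, take any $R>\liminf_t|\phi_t(x)|+2$, and put $z(t)=\hat\phi_t(x)$.

### 6.1. The particles come to rest

Let $I$ be a compact time interval that $z$ spends in $B_R$. Apply (5.6) to each component of $\{t\in I:M_j<\varepsilon_*\}$. All components but possibly the last end with $M_j=\varepsilon_*$, so

$$\int_I\Omega_j\mathbf 1\{M_j<\varepsilon_*\}\,dt\le C+C\int_I(\Gamma+\ell)\,dt .$$

If $j_*$ is the first index with $M_{j_*}\ge\varepsilon_*$, the first two bounds in (5.2) give $\sum_{j\ge j_*}V_j\le C\Gamma$. Moreover $|w_j(z)|\le2^{-j}V_j$, and $|w_j(z)|\le C_j\ell$. Therefore, for every $i$,

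$$\int_I|\dot z|\,dt\le C2^{-i}+C_i\int_I(\Gamma+\ell)\,dt .$$

So the distance traveled during a stay in $B_R$ tends to zero as its starting time tends to infinity. The particle visits $B_{R-1}$ at arbitrarily late times. It therefore stays in $B_R$ eventually, and it converges. Since $\Theta_t\to\mathrm{id}$, the point $\phi_t(x)$ has the same limit, which we call $y(x)$.

### 6.2. Distortion near a particle

Let $T_j=2^{2\sigma j}$ and $I_j=[T_j,T_{j+1}]$. For large $j$, put

$$\varepsilon_j^2=\int_{T_{j-1}}^\infty(\Gamma+\ell)\,dt\to0 .$$

At some time in $I_{j-1}$ we have $\Gamma\le C\varepsilon_j^2/T_j$, and then $M_j\le C\varepsilon_j$ by (5.3). By (5.6) and continuity, $M_j$ never reaches $\varepsilon_*$ afterwards. Hence

$$\sup_{t\ge T_j}M_j+\int_{T_j}^\infty\Omega_j\,dt\le C\varepsilon_j.\tag{6.1}$$

On $I_j$, set $\beta=C(\Omega_j+2^{-\sigma j}\sqrt\Gamma)$. Then $\int_{I_j}\beta\le C\varepsilon_j$, and $\sum_kV_k\le\beta$. Use the definition of $V_k$ for $k\le j$, and (5.1) for $k>j$. For $|z'-z|\le2^{-j}$ this gives

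$$|\nabla w(z')|\le\beta,\qquad|\nabla w(z')-\nabla w(z)|\le\beta\,(2^j|z'-z|)^{1/8}.\tag{6.2}$$

For $T\in I_j$, let $r_T=2^{-j-2}$, and let $\mathcal C_T$ be the set of $x'$ with $|\hat\phi_T(x')-z(T)|\le r_T$. We claim that, as $T\to\infty$,

$$\operatorname{diam}\mathcal C_T\to0,\qquad\sup_{x'\in\mathcal C_T}\big|\log J_{\hat\phi_T}(x')-\log J_{\hat\phi_T}(x)\big|\to0.\tag{6.3}$$

Choose $j_0$ so large that $\int_{I_i}\beta\le\frac12\log2$ for all $i\ge j_0$. Follow the trajectory $z'$ of a point of $\mathcal C_T$ backward from time $T$. By (6.2), its distance to $z$ grows at most by a factor $\sqrt2$ on each $I_i$, while the radius allowed in (6.2) doubles. By induction,

$$|z'-z|\le2^{-i}\,2^{-(j-i)/2}\qquad\text{on }I_i\cap[0,T],\quad j_0\le i\le j .$$

The second bound in (6.2) then gives

$$\int_{T_{j_0}}^T|\nabla\cdot w(z')-\nabla\cdot w(z)|\,dt\le C\sum_{i=j_0}^j\varepsilon_i\,2^{-(j-i)/16}\to0 .$$

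At time $T_{j_0}$ the distance $|z'-z|$ tends to zero, and $\hat\phi_{T_{j_0}}$ is a fixed $C^1$ diffeomorphism. This proves (6.3).

### 6.3. The density

Let $\eta_T$ be the rescaling to radius $r_T$ of a fixed smooth, even probability density supported in $B_1$. By (5.4) and (6.1),

$$(\eta_T*\hat\rho_T)(z(T))\to\mu(y(x)).\tag{6.4}$$

If $h$ is continuous at $x$, then (6.3) gives

$$\big(\eta_T*(\hat\phi_T)_\#h\big)(z(T))=\frac{h(x)+o(1)}{J_{\hat\phi_T}(x)}.\tag{6.5}$$

Also $\tilde\rho_T(x)=(1+o(1))\,\mu(y(x))J_{\hat\phi_T}(x)$, because $\Theta_T\to\mathrm{id}$. Taking $h=\rho$ proves (b).

For general $\rho$, take a continuous $h\ge0$ close to $\rho$ in $L^1$. The left sides of (6.4) and (6.5) differ by at most

$$\mathcal D_T(x)=\big(\eta_T*(\hat\phi_T)_\#|h-\rho|\big)(\hat\phi_T(x)).$$

Let $\mathcal G_T$ be the set of $x$ such that $\hat\phi_T(x)\in B_R$ and $M_j\le1$ there. By (5.5), the function $\eta_T*(\hat\phi_T)_\#(\rho\mathbf 1_{\mathcal G_T})$ is bounded by a constant. Hence

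$$\int_{\mathcal G_T}\mathcal D_T\,\rho\le C\|h-\rho\|_{L^1}.$$

Every regular $x$ with $|y(x)|<R-2$ eventually belongs to $\mathcal G_T$. Fix a small $\lambda>0$. By Markov's inequality, outside a subset of $\mathcal G_T$ of $\rho$-measure $C\|h-\rho\|_{L^1}/\lambda$, we have

$$|h/\rho-1|\le\lambda,\qquad\mathcal D_T\le\lambda\inf_{B_R}\mu .$$

At the regular points just described where these two bounds hold, (6.4) and (6.5) give $|\tilde\rho_T/\rho-1|\le C\lambda+o(1)$.

Now let $T\to\infty$, then $h\to\rho$, then $\lambda\to0$, and finally $R\to\infty$. We obtain $\tilde\rho_T/\rho\to1$ in $\rho$-measure. Statement (a) follows from Scheffé's identity

$$\|\tilde\rho-\rho\|_{L^1}=2\int(1-\tilde\rho/\rho)_+\,\rho,\tag{6.6}$$

valid for any probability density $\tilde\rho$. By (1.2), it also follows that $y_\#\rho=\mu$.

### 6.4. The limit map is one-to-one

Suppose that two distinct regular points have the same limit. Let $d(t)\to0$ be the distance between their trajectories $z$ and $z'$. By (6.3), $d(T)>r_T$ for all large $T$. So for large $i$, the last time at which $d=2^{-i}$ is at least $T_{i-1}$. After that time,

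$$|\dot d|\le\sum_{k\ge i}2^{-k}\big(\Omega_k(z)+\Omega_k(z')\big).$$

Use $\Omega_k\le\beta$ before $T_k$, and (6.1) afterwards. For each of the two particles, this gives $\int_{T_{i-1}}^\infty\Omega_k\le C(k-i+2)\varepsilon_{i-1}$. So $d$ changes only by $o(2^{-i})$ and cannot tend to zero. This contradiction proves (c) and completes the proof of Theorem 2.1. ∎

## 7. Back to finite samples

### 7.1. The algorithm

At each step, draw a uniformly random orthonormal frame. For each of its $n$ coordinates $s$, draw an independent knot $b$ from $p$, and apply the map

$$s\mapsto(1+\alpha_1)s+\alpha_0+\alpha_2\,h_b^\epsilon\big((1+\alpha_1)s\big),$$

where

$$h_b^\epsilon(s)=\sqrt{\epsilon^2+(s-b)^2}-\sqrt{1+\epsilon^2+b^2},\qquad\epsilon=\epsilon_0e^{b^2/2},\qquad\epsilon_0>0 .$$

This is the family of [1, §6.2], with its displacement parameter shifted. As in [1, §6.3], take

$$\alpha=\Delta t\,\frac{\hat G}{\sqrt{1+\delta^2|\hat G|^2}},$$

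where $\hat G$ is the gradient of the sample log-likelihood at $\alpha=0$. Explicitly, $\hat G$ is the average of $(S1,Ss,Sh_b^\epsilon)$ over the current particles.

If $\Delta t\le\delta/2$, every step is a diffeomorphism. Let $\phi^k$ be the composition of the first $k$ steps, and let $\tilde\rho^k$ be the corresponding estimate (1.1).

Run $n_s$ steps. Using $m$ further observations, select one of the estimates by the minimum-distance rule of [20, Chapter 6]. Given the candidates, the selected density $\rho^*$ satisfies

$$\mathbb E\|\rho^*-\rho\|_{L^1}\le3\min_{k\le n_s}\|\tilde\rho^k-\rho\|_{L^1}+C\sqrt{\frac{\log(1+n_s)}m}.\tag{7.1}$$

### 7.2. Consistency

**Theorem 7.1.** *Let the parameters depend on $m$ in such a way that*

$$\epsilon_0\to0,\qquad\delta\to0,\qquad\Delta t\le\delta/2,\qquad n_s\Delta t\to\infty,\qquad\log n_s=o(m).$$

*Then $\mathbb E\|\rho^*-\rho\|_{L^1}\to0$ as $m\to\infty$, for every density $\rho$ on $\mathbb R^n$ with $D_{KL}(\rho,\mu)<\infty$.*

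*Proof.* Fix $T$, and let $t_k=nk\Delta t\le T$. Let $\rho^m$ be the empirical measure. We condition on a sample whose second moment exceeds that of $\rho$ by at most one; this event has probability tending to one. Put

$$e_k=\|\phi^k-\phi_{t_k}\|_{L^2(\rho+\rho^m)},$$

and stop at the first $k$ with $e_k>1$. Until then $|\hat G|\le C$. So one step moves a point $z$ by at most $C\Delta t\langle z\rangle$, and changes its log-Jacobian by at most $C\Delta t$.

Since $p$ is a bounded density and $\epsilon\to0$ locally uniformly in $b$,

$$\int\Big(|h_b^\epsilon(s)-h_b(s)|+\sup_{|s'-s|\le C\Delta t|s|}\big|(h_b^\epsilon)'(s')-h_b'(s)\big|\Big)p(b)\,db=o(1)\langle s\rangle,$$

uniformly in $s$. As $\delta\to0$ too, the conditional means of the two increments at $z=\phi^k(x)$ are

$$n\Delta t\,\big(u^k(z)+o(1)\langle z\rangle\big)\qquad\text{and}\qquad n\Delta t\,\big(\nabla\cdot u^k(z)+o(1)\langle z\rangle\big),$$

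where $u^k=\int U(\cdot,\phi^k(x'))\,d\rho^m(x')$. By (2.2),

$$\langle z\rangle^{-1}|u^k-u_{t_k}|+|\nabla u^k-\nabla u_{t_k}|\le C(e_k+\zeta_m).$$

Here $\zeta_m$ is the supremum over $t\le T$ of the error, in $L^2(d\theta\,p\,db)$, made by computing $G_\theta[1]$, $G_\theta[s]$ and $G_\theta[h_b]$ from the points $\phi_t(x^j)$ instead of from $\rho_t$. The summands have norm at most $C\langle x^j\rangle^2$. So $\zeta_m\to0$ by the law of large numbers in $C([0,T];L^2)$.

The centered increments form martingales in $L^2(\rho+\rho^m)$. By Doob's inequality, their maxima have mean square $O(\Delta t)$. Gronwall's lemma now gives $\max_ke_k\to0$ in probability. Summing the increments of the log-Jacobian then shows that, for $k=\lfloor T/(n\Delta t)\rfloor$, $\log J_{\phi^k}\to\log J_{\phi_T}$ in $L^2(\rho)$, in probability. By (6.6),

$$\mathbb E\|\tilde\rho^k-\rho\|_{L^1}\to\|\tilde\rho_T-\rho\|_{L^1}.$$

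This $k$ is at most $n_s$ for large $m$. Therefore (7.1) gives

$$\limsup_m\mathbb E\|\rho^*-\rho\|_{L^1}\le3\|\tilde\rho_T-\rho\|_{L^1}.$$

Let $T\to\infty$ and apply Theorem 2.1. ∎

## 8. Concluding remarks

With recentered hinges and Cauchy knots, the ascent of the log-likelihood along random directions recovers in $L^1$ every density of finite relative entropy, in every dimension. It does so from one-dimensional sample averages alone, and no global maximization is assumed. Two features of the maps drive the proof. They are gradients, which keeps the tails from stirring the bulk. They also have a kink, so the damping of a scale weakens only as a power of its size.

Three questions remain open. The proof gives no rate. It does not show that $D_{KL}(\rho,\tilde\rho_t)\to0$, since some entropy could concentrate on sets of vanishing probability. Finally, it does not cover the Gaussian knots of [1], because Lemma 3.1 relies on the heavy tails of $p$.
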